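# Dimension-Free Certification and Maximization of Gaussian Yields: The Sharp Asymptotic Sample Size

Claude

*Autonomous unpublished manuscript*

**Featured Application**

The results indicate how many parts to measure before releasing a process or choosing a recipe, when each part has many jointly Gaussian characteristics and defects are too rare to count.

**Abstract**

A part is defective when its vector of quality characteristics lies outside a known Borel region. Suppose that this vector is Gaussian with unknown mean and covariance. We determine how many independent parts are needed to tell a defect rate of at most $q_0$ from one of at least $q_1$, in the worst case over the dimension and the region. As $q_1\to0$ and $q_0/q_1\to0$, the answer is asymptotic to the root $\nu$ of

$$\nu\,\bigl(1-q_0^{2/\nu}\bigr)=2\log(1/q_1).$$

With $(1+\varepsilon)\nu$ parts, both error probabilities tend to zero. With $(1-\varepsilon)\nu$ parts, no rule asymptotically beats guessing, even for independent characteristics and a suitable box. The classical unbiased estimator attains this threshold, and it also attains the entire optimal trade-off between the two worst-case error exponents. The main tool is a finite-sample moment inequality that involves neither the dimension nor the region. We further show that adaptive search among $K\to\infty$ settings, one of which has defect rate at most $q_0$, takes $(1+o(1))K\nu$ parts in the worst case to find a rate below $q_1$. Extensions cover untested settings in Gaussian regression and, up to constants, Gaussian mixtures with weights bounded below and well-separated defect rates.

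**Keywords:** yield; acceptance sampling; rare events; sample complexity; hypercontractivity

## 1. Introduction

A manufactured part may have to meet limits on thousands of correlated characteristics, with a tolerated defect rate of a few parts per million. Yet a process is often judged from a few dozen measured parts. Counting defects is useless at that scale, since ruling out a rate $q$ takes on the order of $1/q$ parts. Any conclusion must draw on the form of the distribution. The basic question is how many parts that knowledge saves.

Sano et al. [1] study this question for uncorrelated Gaussian characteristics and a box. They prove that, for a fixed process and a growing sample, fitting the Gaussian gives an asymptotic Mean Squared Error (MSE) no larger than counting. They then use the fit to maximize yield over tool settings. Their motivation is few experiments and strict specifications, a regime that they examine by simulation. They leave correlated and non-Gaussian distributions open, and they expect multimodal distributions to defeat their estimator.

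A different estimator has a long history in quality control. Kolmogorov [2] derived the best unbiased estimator of a univariate normal defect rate, and Lieberman and Resnikoff [3] built sampling plans on it. Multivariate unbiased estimators appear in [4,5], and multivariate plans are compared in [6]. Ghazi et al. [7] use the underlying device, a random unit-length combination of observations, for private sampling. For general smooth functionals of a Gaussian, Koltchinskii and Zhilova [8] obtain efficient estimators when the dimension is at most a power, less than one, of the sample size.

The closest mathematical result is that of Klartag and Regev [9]; see also [10]. They show that a random half-dimensional subspace of $\mathbb R^D$ reproduces, within 10%, the measure of any spherical set of measure at least $Ce^{-cD^{1/3}}$. Their theorem concerns small relative errors. We need to go down to samples of size proportional to $\log(1/q)$, where small relative errors are impossible in the worst case. The estimate can then fall short of $q$ by a power of $q$, and the task is to find that power.

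This article contributes the following.

- A finite-sample moment inequality for the unbiased estimator, valid for every Gaussian distribution and every Borel region. It gives a closed-form confidence bound (Theorem 1).
- The sharp asymptotic number of parts needed to certify a Gaussian yield, and the optimal error exponents, in the worst case over dimension and region (Theorems 2 and 3).
- Certification from $O(\log(1/q_1))$ parts for Gaussian mixtures with weights bounded below, when $q_0$ is at most a sufficiently high power of $q_1$ (Theorem 4).
- The sharp worst-case budget for maximizing yield over many unrelated settings, and the sharp threshold for certifying an untested setting in a regression model (Theorems 5 and 6).

Theorem 1 is a nonlinear relative of the hypercontractive inequalities of Nelson [11] and Borell [12]. Its proof starts from the heat-flow computation behind Neveu's argument [13]. Hypercontractive exponents that depend on entropy were developed on the hypercube by Polyanskiy and Samorodnitsky [14]. Here the exponent is chosen afresh at each point of the flow, and Calabi's barrier argument [15] handles the resulting loss of smoothness. The lower bounds use the standard truncated second-moment method [16]. The search algorithm adapts elimination schemes from [17,18].

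Section 2.1 treats certification and Section 2.2 treats maximization. Section 3 evaluates the formulas, and Section 4 concludes. All proofs are in the appendices.

## 2. Materials and Methods

### 2.1. Certification of Yields

#### A. Problem formulation

Let $S\subset\mathbb R^D$ be a known Borel specification region. We observe independent parts $y_1,\dots,y_N\sim\mathcal N(\mu,\Sigma)$, with $\mu$ and $\Sigma$ unknown. The covariance may be singular, and $D$ may exceed $N$. The defect rate is $q=\Pr(y_1\notin S)$, so the yield is $1-q$.

Given $0<q_0<q_1<1$, a rule accepts or rejects the process. It may be randomized and may depend on $D,S,q_0,q_1$. Its producer's and consumer's risks are

$$\alpha=\sup_{(\mu,\Sigma):\,q\le q_0}\Pr(\text{reject}),\qquad \beta=\sup_{(\mu,\Sigma):\,q\ge q_1}\Pr(\text{accept}).$$

Logarithms are natural, and $L_i=\log(1/q_i)$.

#### B. Yield estimator based on recombining the observed parts

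Let $u_0=(1/N,\dots,1/N)$, $h=|u_0|^2=1/N$, $V=u_0^\perp$ and $n=\dim V=N-1$. Let $\sigma$ be the distribution of

$$u=u_0+\sqrt{1-h}\,\theta,\qquad \theta\text{ uniform on the unit sphere of }V.\tag{1}$$

Since $\sum u_i=\sum u_i^2=1$, each combination $\sum u_iy_i$ is distributed exactly as a real part. Hence

$$\hat q=\sigma\Bigl\{u:\ \sum_{i=1}^N u_iy_i\notin S\Bigr\}\tag{2}$$

is unbiased for $q$. It is the average of the counting estimator over all rotations of the sample that fix $u_0$, so its MSE never exceeds that of counting. For $N>D+1$ it is the classical estimator of [2–5]. Formula (2) makes sense for every $D$.

#### C. Moment inequality and confidence bound

Fix a real number $m$ with $0<m<n-2$. Define $\eta\in(0,1)$, two functions, and a statistic by

$$1-\eta=(1-h)\Bigl(\frac{n-2-m}{n-1}\Bigr)^{1/m},\qquad \Lambda(k)=1-(1-\eta)e^{-2k/m},$$

$$\psi(t)=\frac m2(1-\eta)\bigl(1-t^{2/m}\bigr),\qquad T=\psi(\hat q).$$

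Thus $T$ is a saturating version of $\log(1/\hat q)$. The correction $\eta$ satisfies

$$\eta\le h+\frac1m\log\frac{n-1}{n-2-m}.\tag{3}$$

In particular, $\eta\le4/N$ when $m=N/2$ and $N\ge14$.

**Lemma 1** (entropy needed to favor one direction)**.** *For every unit vector $e\in\mathbb R^N$ and every probability measure $\rho$ with finite relative entropy $\mathrm{KL}(\rho\|\sigma)$,*

$$\int\langle u,e\rangle^2\,\rho(du)\le\Lambda\bigl(\mathrm{KL}(\rho\|\sigma)\bigr).$$

**Theorem 1** (dimension-free moment inequality)**.** *For every $D$, $S$, $\mu$ and $\Sigma$ with $q>0$, and every $\kappa\in(-1/\eta,-1]\cup[0,\infty)$,*

$$\mathbb E\left[\Bigl(1+\frac{\kappa}{1+\kappa\eta}\cdot\frac{2T}{m}\Bigr)_+^{m/2}\right]\le q^{-\kappa}.\tag{4}$$

At $\kappa=-1$ the left side is $\mathbb E\hat q$, and equality holds. Positive values of $\kappa$ control the dangerous event that $\hat q$ is far below $q$. The proof constructs a supersolution of the heat equation as a minimum over a family of exponents. Appendix A gives the details.

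**Corollary of Theorem 1** (tail and confidence bounds)**.** *Put $v(\ell)=\eta\ell+\ell^2/m$.*

*(a) If $q\ge e^{-\ell}$ and $\tau>\ell$, then $\Pr(T\ge\tau)\le\exp\bigl(-(\tau-\ell)^2/(4v(\tau))\bigr)$.*

*(b) If $q\le e^{-\ell}$ with $\ell>0$, and $d>0$, then $\Pr(\hat q\ge e^{d-\ell})\le\exp\bigl(-d^2/(8v(\ell))\bigr)$.*

*(c) For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$q\le\exp\Bigl(-T+2\sqrt{v(T)\log(1/\delta)}\Bigr).$$

#### D. Comparison with all other rules

The function $x\mapsto x(1-q_0^{2/x})$ increases from $0$ to $2L_0$ on $(0,\infty)$. There is therefore a unique $\nu=\nu(q_0,q_1)$ with

$$\nu\bigl(1-q_0^{2/\nu}\bigr)=2\log(1/q_1).\tag{5}$$

**Theorem 2** (sharp sample size)**.** *Fix $\varepsilon\in(0,1)$, and let $q_1\to0$ and $q_0/q_1\to0$ at any rates.*

*(i) If $N\ge(1+\varepsilon)\nu$, there is a threshold $t_0$, depending only on $q_0,q_1,\varepsilon$, such that accepting when $\hat q\le t_0$ gives $\alpha+\beta\to0$ uniformly in $D$ and $S$.*

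*(ii) If $N\le(1-\varepsilon)\nu$, there are dimensions $D$ and boxes $S$ for which every rule has $\alpha+\beta\ge1-o(1)$. This holds even if the characteristics are known to be independent and centered.*

The lower bound gives one unknown characteristic a larger variance than the others. It uses many characteristics, but with correlation far fewer suffice.

**Proposition 1** (moderate dimension)**.** *Suppose also that $L_0/L_1$ is bounded. For $N\le(1-\varepsilon)\nu$ and any dimensions with $D/\nu\to\infty$, there are symmetric convex polyhedra $S$ for which every rule has $\alpha+\beta\ge1-o(1)$.*

Both results are proved in Appendix B. Above the threshold, the same statistic gives the best possible decay of the risks. Write $I(x)=x-1-\log x$.

**Theorem 3** (optimal error exponents)**.** *Fix $\ell_0,\ell_1,\lambda$ with $0<\ell_1<\lambda<1-e^{-\ell_0}$. Let $q_i=e^{-N\ell_i/2}$ and $N\to\infty$, and put*

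$$E_0=\max_{1\le s<1/\lambda}\bigl[s\ell_0+\log(1-s\lambda)\bigr],\qquad E_1=I(\ell_1/\lambda).$$

*Accepting when $\hat q\le(1-\lambda)^{N/2}$ gives, uniformly in $D$ and $S$,*

$$\alpha\le e^{-\frac N2(E_0-o(1))},\qquad \beta\le e^{-\frac N2(E_1-o(1))}.$$

*Conversely, there are dimensions and boxes for which every rule has $\alpha\ge e^{-\frac N2(E_0+o(1))}$ or $\beta\ge e^{-\frac N2(E_1+o(1))}$.*

As $\lambda$ crosses its interval, the point $(E_0,E_1)$ moves from one axis to the other. The theorem therefore describes the whole trade-off. Its proof is in Appendix C.

#### E. Multimodal distributions

The exponent $E_1$ grows without bound as $\ell_1\to0$. It can therefore pay for a search over all ways of grouping the parts, which lets us certify a mixture without identifying its components.

**Theorem 4** (Gaussian mixtures)**.** *For each $\pi_0\in(0,1]$ there is a constant $C$ with the following property. Suppose that $q_1\le1/2$, $q_0\le q_1^C$ and $N\ge C\log(1/q_1)$. Then, for every $D$ and $S$, some rule has both risks at most $q_1$ over all Gaussian mixtures whose weights are at least $\pi_0$. The weights, means, covariances and component labels are all unknown.*

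The proof is also in Appendix C. Since $\nu>2\log(1/q_1)$, Theorem 2(ii) shows that the order of $N$ is optimal.

#### F. Discussion

The hard cases in Theorems 2 and 3 belong to the model of [1]: uncorrelated characteristics and a box. The upper bounds allow any correlation and any region. In the worst case, neither correlation nor the shape of the specification costs anything at leading order.

Three limitations should be noted. A particular region or a fixed dimension may allow fewer parts. The distributional assumption is used far into the tails, where a small sample cannot verify it. Finally, we count measured parts only: evaluating (2) is a numerical integration, and the rule of Theorem 4 involves a combinatorial search.

### 2.2. Maximization of Yields

#### A. Problem formulation

Let $\mathcal X$ be a set of $K$ control settings. Setting $x$ produces independent Gaussian parts with its own unknown mean and covariance, and has defect rate $q(x)$. An algorithm measures at most $B$ parts, chooses their settings adaptively, and returns $\hat x$. Its best guaranteed success probability is

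$$\Pi=\inf_{D,S}\ \sup_{\text{algorithms}}\ \inf_{\text{processes with }\min_xq(x)\le q_0}\Pr\bigl(q(\hat x)<q_1\bigr).$$

#### B. Elimination using the recombination estimator

**Algorithm 1** Yield maximization by elimination

Input: settings $\mathcal X$, rates $q_0,q_1$, and $\varepsilon\in(0,1)$. Output: a setting $\hat x$.

1. Set $\gamma=10^{-5}\varepsilon^2$, $N_0=\lceil(1+\varepsilon)\nu\rceil$, and $N_j=\lceil600\cdot8^j\nu/\varepsilon\rceil$ for $j\ge1$.
2. For $j=0,1,\dots$, while more than one setting remains: measure $N_j$ fresh parts at each remaining setting, and keep the $\lceil\gamma^{j+1}K\rceil$ settings with the smallest $\hat q$.
3. Return the remaining setting.

**Theorem 5** (sharp budget)**.** *Let $K\to\infty$, $q_1\to0$ and $q_0/q_1\to0$ at any rates. If $B/(K\nu)\to c$, then $\Pi\to\min(c,1)$. In this limit, Algorithm 1 uses at most $(1+2\varepsilon)K\nu$ parts and succeeds with probability tending to one, uniformly in $D$, $S$ and the processes with $\min_xq(x)\le q_0$.*

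Thus searching costs asymptotically as much per setting as judging a single process. There is no factor $\log K$, and adaptivity cannot reduce the cost further.

#### C. Certification of an untested setting

Model-based optimization predicts the yield at settings that have not been run. Suppose that a part made at $x$ has distribution $\mathcal N(\Theta^\top\xi(x),\Sigma)$. The features $\xi(x)$ are known, while $\Theta$ and the common covariance $\Sigma$ are unknown.

Measure independent parts at fixed settings $x_1,\dots,x_N$, and assume that the matrix $\Xi$ with rows $\xi(x_i)^\top$ has full column rank. For a target setting $x$, redefine

$$u_0=\Xi(\Xi^\top\Xi)^{-1}\xi(x),\qquad h=|u_0|^2,\qquad V=\ker\Xi^\top,\qquad n=\dim V.$$

Here $h$ is the leverage of $x$, and $n$ is the number of residual degrees of freedom. When $h<1$, Formulas (1) and (2) give an unbiased estimator of $q(x)$. Lemma 1, Theorem 1 and the Corollary hold unchanged, because Appendix A treats general $h$ and $n$.

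**Theorem 6** (price of leverage)**.** *Let $n\to\infty$, let the leverage tend to a limit $h>0$, and let $q_i=e^{-n\ell_i/2}$ with fixed $\ell_0>\ell_1>0$. If*

$$\ell_1<(1-h)(1-e^{-\ell_0}),$$

*then accepting when $\hat q\le nq_0$ gives $\alpha+\beta\to0$ uniformly in $D$ and $S$. If the reverse strict inequality holds, there are dimensions and one-sided boxes for which every rule has $\alpha+\beta\ge1-o(1)$.*

In particular, no dimension-free certificate exists on this scale once the leverage reaches one. Theorems 5 and 6 are proved in Appendix D.

## 3. Results

The numbers in this section are evaluations of the formulas above.

### 3.1. Values of the Sample-Size Law

With $r=2L_1/\nu$, Equation (5) becomes $L_0/L_1=-\log(1-r)/r$. Table 1 lists some values.

**Table 1.** Parts required per unit of $\log(1/q_1)$.

| $L_0/L_1$ | 1.054 | 1.151 | 1.386 | 2.012 | 3.153 | $\infty$ |
|---|---|---|---|---|---|---|
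| $\nu/L_1$ | 20 | 8 | 4 | 2.5 | 2.11 | 2 |

However good the process is, the worst-case requirement stays above $(2-o(1))\log(1/q_1)$. At the other extreme, $\nu\sim L_1^2/(L_0-L_1)$ as $L_0/L_1\to1$.

### 3.2. Two Finite-Sample Plans

**A. Sixty parts.** Take $N=60$ and $m=54$, so that $\eta<0.07$. If $q\ge10^{-6}$, then (4) with $\kappa=1/2$ gives

$$\Pr(\hat q=0)\le10^3\,(0.69)^{27}<0.05.$$

So if all the combinations $\sum u_iy_i$ lie in $S$, the defect rate is below one part per million with 95% confidence, whatever $D$, $\Sigma$ and $S$ are. For a box, it suffices that every sample mean lie 7.62 sample standard deviations inside its limits. Counting needs about three million defect-free parts for the same statement.

**B. Control of both risks.** Let $q_0=10^{-9}$, $q_1=10^{-6}$ and $N=400$, and accept when $\hat q\le10^{-8}$. Markov's inequality gives $\alpha\le0.1$. With $m=380$ we have $\tau=\psi(10^{-8})\approx17.37$ and $v(\tau)\approx0.980$, so part (a) of the Corollary gives $\beta<0.05$. Here $\nu\approx47$. At such rates the lower-order terms are large, and plans should be designed from the finite-sample bounds.

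## 4. Conclusions

For rare defects, knowing that the characteristics are Gaussian reduces the required number of parts from order $1/q_1$ to the root of (5), in the worst case over dimension and specification. The same root governs the search for a good setting. A classical unbiased estimator attains both limits, including when there are fewer parts than characteristics.

Open problems include the exact constant when $q_0/q_1$ stays fixed and the sharp law for mixtures. It is also open what the optimal budget is when a surrogate model links the settings and the design is adaptive.

## Notations

| Symbol | Description |
|---|---|
| $q$, $\hat q$ | Defect rate and its estimator (2) |
| $L_0,L_1$ | $\log(1/q_0)$ and $\log(1/q_1)$ |
| $h$, $n$ | Leverage and residual degrees of freedom |
| $m,\eta,\Lambda,\psi,T,v$ | Quantities defined in Section 2.1-C |
| $\nu$ | Root of (5) |
| $g$ | Standard Gaussian variable or vector |
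| KL, TV | Relative entropy and total variation distance |

## Appendix A. Proofs of Lemma 1, Theorem 1 and the Corollary

**Proof of Lemma 1.** Split $e$ into its components in $V$ and $V^\perp$. The Cauchy–Schwarz inequality gives

$$\langle u,e\rangle^2\le h+(1-h)\theta_1^2,$$

where $\theta_1$ is the coordinate of $\theta$ along a fixed unit vector of $V$. Under $\sigma$, $\theta_1^2$ has the $\mathrm{Beta}(\frac12,\frac{n-1}2)$ distribution. Log-convexity of $\Gamma$ gives $\sqrt{x-1/2}\le\Gamma(x+\frac12)/\Gamma(x)\le\sqrt x$ for $x>1/2$. Hence

$$C_m:=\int(1-\theta_1^2)^{-m/2}d\sigma=\frac{\Gamma(\frac n2)\,\Gamma(\frac{n-1-m}2)}{\Gamma(\frac{n-1}2)\,\Gamma(\frac{n-m}2)}\le\sqrt{\frac{n-1}{n-2-m}}.$$

By Jensen's inequality and the variational formula for relative entropy,

$$-\frac m2\log\Bigl(1-\int\theta_1^2\,d\rho\Bigr)\le-\frac m2\int\log(1-\theta_1^2)\,d\rho\le\mathrm{KL}(\rho\|\sigma)+\log C_m.$$

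Therefore

$$1-\int\langle u,e\rangle^2d\rho\ge(1-h)\,C_m^{-2/m}e^{-2\mathrm{KL}(\rho\|\sigma)/m}\ge(1-\eta)\,e^{-2\mathrm{KL}(\rho\|\sigma)/m}.\qquad\square$$

**Proof of Theorem 1.** The cases $\kappa=0$ and $\kappa=-1$ are equalities, so assume $\kappa(1+\kappa)>0$.

*Step 1: Reduction to smooth functions.* Define the continuous function

$$G(t)=\Bigl(1+\frac{\kappa}{1+\kappa\eta}\cdot\frac{2\psi(t)}m\Bigr)_+^{m/2},\qquad0\le t\le1.$$

We can write $\sum u_iy_i=\mu+\Sigma^{1/2}X^\top u$, where $X$ is a standard Gaussian $N\times D$ matrix. In Section 2.2-C, $\mu$ is the mean at the target setting. It suffices to prove

$$\mathbb E\,G\Bigl(\int f(X^\top u)\,\sigma(du)\Bigr)\le\bigl(\mathbb Ef(g)\bigr)^{-\kappa}\tag{A1}$$

for Borel $f:\mathbb R^D\to[0,1]$ with positive mean.

Each $X^\top u$ is standard Gaussian. So convergence of $f$ in Gaussian $L^1$ implies $L^1$ convergence of the inner integral, and both sides of (A1) pass to the limit. We may therefore assume that $f$ is smooth, constant outside a compact set, and takes values in $[\epsilon,1]$ for some $\epsilon>0$.

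*Step 2: A family of smooth functions.* For $0\le s\le1$, put

$$\varphi(s,y)=\log\mathbb Ef\bigl(y+\sqrt{1-s}\,g\bigr).$$

This function has bounded derivatives, takes values in $[\log\epsilon,0]$, and satisfies $\partial_s\varphi+\frac12\Delta\varphi=-\frac12|\nabla\varphi|^2$.

Now regard $X$ as a variable in $\mathbb R^{N\times D}$ with the Euclidean norm. For $a>0$, define

$$\Psi_a(s,X)=\frac1a\log\int e^{a\varphi(s,X^\top u)}\sigma(du).$$

Let $\rho_a$ be the probability measure proportional to $e^{a\varphi(s,X^\top u)}\sigma(du)$, and let $\mathcal E_a=\int|\nabla\varphi(s,X^\top u)|^2d\rho_a$. Write $\mathcal L=\partial_s+\frac12\Delta_X$. Differentiating, and using $|u|=1$, gives

$$\nabla_X\Psi_a=\int u\,(\nabla\varphi)^\top d\rho_a,\qquad \mathcal L\Psi_a=\frac{a-1}2\mathcal E_a-\frac a2|\nabla_X\Psi_a|^2,\qquad\partial_a\Psi_a=\frac{\mathrm{KL}(\rho_a\|\sigma)}{a^2}.\tag{A2}$$

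Applying Cauchy–Schwarz and Lemma 1 to each column of $\nabla_X\Psi_a$ gives

$$|\nabla_X\Psi_a|^2\le\Lambda\bigl(\mathrm{KL}(\rho_a\|\sigma)\bigr)\,\mathcal E_a.\tag{A3}$$

Let $[0,k_*)$ be the interval on which $1+\kappa\Lambda(k)>0$. Thus $k_*=\infty$ if $\kappa>0$, and $0<k_*<\infty$ if $\kappa<0$. On this interval, set

$$a(k)=\frac{1+\kappa\Lambda(k)}{1-\Lambda(k)},\qquad J(k)=\frac m{2\kappa}\log\frac{1+\kappa\Lambda(k)}{1+\kappa\eta}.$$

Since $\Lambda'=\frac2m(1-\Lambda)$, we have

$$J'=\frac1a,\qquad\kappa a'=\frac{\kappa(1+\kappa)\Lambda'}{(1-\Lambda)^2}>0,\qquad G(e^{-k})=e^{\kappa J(k)}.$$

Define

$$W_k(s,X)=\exp\Bigl(-\kappa\Bigl[\Psi_{a(k)}(s,X)+\frac k{a(k)}-J(k)\Bigr]\Bigr).$$

Note that $a-1=\frac{(1+\kappa)\Lambda}{1-\Lambda}$ and $a+\kappa=\frac{1+\kappa}{1-\Lambda}$. With these identities, (A2) yields

$$\mathcal LW_k=-\frac{\kappa(1+\kappa)W_k}{2(1-\Lambda(k))}\Bigl[\Lambda(k)\,\mathcal E_{a(k)}-|\nabla_X\Psi_{a(k)}|^2\Bigr],\tag{A4}$$

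$$\partial_k\log W_k=\frac{\kappa a'(k)}{a(k)^2}\Bigl[k-\mathrm{KL}(\rho_{a(k)}\|\sigma)\Bigr].\tag{A5}$$

*Step 3: The minimum of the family.* If $\kappa>0$, add the constant function $W_\infty=G(0)$ to the family. Let $W=\inf_kW_k$. This infimum is attained at every point, for the following reasons.

- If $\kappa>0$, then $\Psi_a\le0$ and $k/a(k)\to0$ as $k\to\infty$. Hence $\liminf_{k\to\infty}W_k\ge W_\infty$.
- If $\kappa<0$, then $\Psi_a\ge\log\epsilon$. As $k\uparrow k_*$, the term $k/a(k)$ has order $1/(1+\kappa\Lambda(k))$, while $J(k)$ grows only like the logarithm of this quantity. Hence $W_k\to\infty$.

The functions $\log W_k$ have a common Lipschitz constant in $(s,X)$, so $W$ is continuous. It is bounded because $0<W\le W_0$.

Suppose that a finite $k$ attains the minimum at $(s,X)$. The derivative (A5) is then nonnegative, so $\mathrm{KL}(\rho_{a(k)}\|\sigma)\le k$. Since $\Lambda$ is increasing, (A3) and (A4) give

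$$\mathcal LW_k(s,X)\le0.\tag{A6}$$

This also holds if the minimum is attained by the constant $W_\infty$.

*Step 4: Maximum principle.* Let $H(s,X)=\mathbb E\,W(1,X+\sqrt{1-s}\,X')$, where $X'$ is a standard Gaussian matrix. Then $H$ is bounded and continuous, and it is smooth with $\mathcal LH=0$ for $s<1$. For $\delta>0$, the function

$$W-H+\delta\bigl(|X|^2+(ND+1)(1-s)\bigr)$$

attains its minimum on $[0,1]\times\mathbb R^{N\times D}$.

Suppose that it does so at a point with $s<1$. Replace $W$ by a member $W_k$ that equals $W$ at this point. The resulting smooth function also has a minimum there, so $\mathcal L$ of it is nonnegative there. But (A6) shows that this value is at most $-\delta$, a contradiction.

The minimum is therefore attained at $s=1$, where the function is nonnegative. Letting $\delta\to0$ gives

$$\mathbb E\,W(1,X')=H(0,0)\le W(0,0)\le W_0(0,0)=\bigl(\mathbb Ef(g)\bigr)^{-\kappa}.$$

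*Step 5: Terminal value.* Put $\ell=-\log\int f(X^\top u)\,\sigma(du)$. It remains to show that $W(1,X)\ge G(e^{-\ell})$.

If $\kappa>0$, then $a(k)>1$ and $J$ is concave. Since $f^{a(k)}\le f$,

$$\Psi_{a(k)}(1,X)+\frac k{a(k)}-J(k)\le-J(k)-J'(k)(\ell-k)\le-J(\ell).$$

If $\kappa<0$, then $a(k)<1$ and $J$ is convex, so both inequalities reverse when $\ell<k_*$. In either case, $W_k(1,X)\ge e^{\kappa J(\ell)}=G(e^{-\ell})$.

Two cases remain. For $\kappa>0$, we have $W_\infty=G(0)\ge G(e^{-\ell})$. For $\kappa<0$ and $\ell\ge k_*$, we have $G(e^{-\ell})=0$. This proves (A1). □

**Proof of the Corollary.** (a) For $\kappa>0$, the number $\kappa'=\kappa/(1+\kappa\eta)$ lies in $[\kappa-\kappa^2\eta,\kappa]$. By (4), Markov's inequality, and $\log(1+x)\ge x-x^2/2$,

$$\Pr(T\ge\tau)\le\exp\bigl(\kappa\ell-\kappa'\tau+\kappa'^2\tau^2/m\bigr)\le\exp\bigl(-\kappa(\tau-\ell)+\kappa^2v(\tau)\bigr).$$

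Take $\kappa=(\tau-\ell)/(2v(\tau))$.

(b) We may assume that $q>0$ and $d\le\ell$. Write $v=v(\ell)$. If $d\le4v$, Markov's bound $e^{-d}$ suffices. Otherwise, take $\kappa=-s$ with $s=d/(4v)>1$.

Since $\Lambda(k)\le\eta+2k/m$, we have $s\Lambda\le2sv/\ell\le1/2$ on $[0,\ell]$. Hence $\kappa$ is admissible, and $J'\le1+2s\Lambda$ on that interval. It follows that $J(\ell-d)\le\ell-d+2sv$. By (4), the probability is at most

$$e^{-s\ell+sJ(\ell-d)}\le e^{-sd+2s^2v}=e^{-d^2/(8v)}.$$

(c) Assume $q>0$, and let $\mathcal T$ be the set of $\tau\ge0$ with $\tau-2\sqrt{v(\tau)\log(1/\delta)}>\log(1/q)$. By (a), $\Pr(T\ge\tau)\le\delta$ for every $\tau\in\mathcal T$. These events are nested, so $\Pr(T\in\mathcal T)\le\delta$. □

## Appendix B. Proofs of Theorem 2 and Proposition 1

Put

$$r=\frac{2L_1}\nu=1-q_0^{2/\nu},\qquad w=\nu r^2=2rL_1,\qquad d=\frac{\varepsilon w}{48}.$$

Then $L_0-L_1=\frac\nu2(-\log(1-r)-r)$. If $r\le1/2$, this is at most $w/2$. If $r>1/2$, then $w>L_1$. Hence $w\to\infty$. Implied constants below depend only on $\varepsilon$.

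**Lemma A1** (separation with a margin)**.** *Let $N\ge(1+\varepsilon)\nu$ and $t_0=q_0e^d$. Uniformly in $D,S,\mu,\Sigma$, we have $\Pr(\hat q>t_0)\to0$ when $q\le q_0$, and $\Pr(\hat q\le t_0)\to0$ when $q\ge q_1e^{-d}$. Moreover, $L_0\ge L_1+d$ eventually.*

**Proof of Lemma A1.** The first probability is at most $e^{-d}$.

For the second, take $m=(1+\varepsilon/2)\nu$. Then $\eta=O(1/\nu)$ by (3). For $0<p<1$, the binomial series gives $1-(1-r)^p\ge pr+p(1-p)r^2/2$. We use $p=\nu/m$, for which $1-p\ge\varepsilon/3$. This gives

$$\psi(q_0)\ge(1-\eta)\Bigl(L_1+\frac{\varepsilon w}{12}\Bigr)=L_1+4d-O(1).$$

Since $L_0\ge\psi(q_0)$, the last assertion follows.

The map $k\mapsto\psi(e^{-k})$ is increasing and 1-Lipschitz on $[0,\infty)$. So, eventually, $\hat q\le t_0$ implies $T\ge\tau:=L_1+2d$. Since $\tau\le2L_1$, we have $v(\tau)\le w+O(1)$. Part (a) of the Corollary, with $\ell=L_1+d$, bounds the probability by $\exp(-d^2/(4w+O(1)))\to0$. □

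**Lemma A2** (a hidden alternative)**.** *Let $M\ge2$, and let $P_1,\dots,P_M$ have densities $Z_j$ with respect to $P_0$. Put $\bar P=\frac1M\sum_jP_j$ and $\tilde Z_j=Z_j\mathbf 1\{Z_j\le A\}$. Suppose that $P_j(Z_j>A)\le\delta$ for all $j$, and that the average of $\mathbb E_0[\tilde Z_i\tilde Z_j]$ over $i\ne j$ is at most $1+\delta$. Then*

$$\mathrm{TV}(P_0,\bar P)\le\sqrt{A/M+3\delta}.$$

**Proof of Lemma A2.** Let $\tilde Z=\frac1M\sum_j\tilde Z_j$. Then $\mathbb E_0\tilde Z\ge1-\delta$ and $\mathbb E_0\tilde Z^2\le A/M+1+\delta$. The claim follows from

$$\mathrm{TV}(P_0,\bar P)\le\mathbb E_0(1-\tilde Z)_+\le\bigl(\mathbb E_0(1-\tilde Z)^2\bigr)^{1/2}.\qquad\square$$

The second hypothesis is automatic when the $Z_j$ are independent under $P_0$.

**Proof of Theorem 2.** Part (i) follows from Lemma A1.

For part (ii), put $z=r/(1-r)$ and $\zeta=z-\log(1+z)$. Define $b$ by $\Pr(|g|>b)=q_1$, so that $b^2\sim2L_1$. Let

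$$M=\bigl\lfloor(q_0/q_1)\,e^{zb^2/2}\bigr\rfloor.$$

Direct substitution gives $zL_1-(L_0-L_1)=\nu\zeta/2$. Also $\zeta\ge z^2/(2(1+z))=zr/2$, so

$$\nu\zeta\ge zL_1\ge w/2\to\infty.$$

Consequently, $\log M=(1+o(1))\nu\zeta/2$.

Take $D=M$, let $e_1,\dots,e_M$ be the coordinate vectors, and set

$$S=\{y:\ |\langle y,e_j\rangle|\le b\text{ for all }j\le M\}.$$

Let $P_0$ be the law of $N$ centered parts with covariance $(1-r)I_D$. Let $P_j$ be the corresponding law with covariance $(1-r)I_D+re_je_j^\top$.

Under $P_j$, the defect rate is at least $q_1$. The function $e^{x^2/2}\Pr(|g|>x)$ decreases on $[0,\infty)$. So the defect rate under $P_0$ is at most

$$M\Pr\bigl(|g|>b\sqrt{1+z}\bigr)\le Mq_1e^{-zb^2/2}\le q_0.$$

The log-likelihood ratios are

$$\log Z_j=\frac z2\sum_{i=1}^N\langle y_i,e_j\rangle^2-\frac N2\log(1+z).$$

Under $P_j$, this variable has mean $N\zeta/2\le(1-\varepsilon)\nu\zeta/2$ and standard deviation at most $z\sqrt\nu$. Moreover,

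$$\frac{z\sqrt\nu}{\nu\zeta}\le\frac{\sqrt\nu}{L_1}=\frac2{\sqrt w}\to0.$$

Take $\log A=(1-\varepsilon/2)\nu\zeta/2$. Then $A/M\to0$, and Chebyshev's inequality gives $P_j(Z_j>A)\to0$. The $Z_j$ are independent under $P_0$, so Lemma A2 yields

$$\mathrm{TV}(P_0,\bar P)\to0.\tag{A7}$$

Finally, every rule has $\alpha+\beta\ge1-\mathrm{TV}(P_0,\bar P)$. □

**Proof of Proposition 1.** The additional hypothesis means that $z$ is bounded. Repeat the construction above with $e_1,\dots,e_M$ drawn independently and uniformly from $\{\pm D^{-1/2}\}^D$. Only the second hypothesis of Lemma A2 needs a new argument.

Write $c_{ij}=\langle e_i,e_j\rangle$. If $z^2c_{ij}^2\le1/2$, a Gaussian integral gives

$$\mathbb E_0[Z_iZ_j]=(1-z^2c_{ij}^2)^{-N/2}\le e^{Nz^2c_{ij}^2}.$$

In all cases, $\mathbb E_0[\tilde Z_i\tilde Z_j]\le A$. For $i\neq j$, the variable $c_{ij}$ is sub-Gaussian with variance proxy $1/D$. So the mean of $\mathbb E_0[\tilde Z_i\tilde Z_j]$ over the random vectors is at most

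$$\bigl(1-2Nz^2/D\bigr)^{-1/2}+2Ae^{-D/(4z^2)}.$$

This tends to one, because $N$ and $\log A$ are $O(\nu)=o(D)$. Some realization of the vectors therefore satisfies the hypothesis with $\delta\to0$. □

## Appendix C. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Take $m=N-4$, so that $\eta\to0$. At the threshold $t=(1-\lambda)^{N/2}$, we have $2\psi(t)/m\to\lambda$. By (4) and Markov's inequality, the expression

$$\exp\Bigl(\frac N2\bigl[\kappa\ell_i-\log(1+\kappa\lambda)+o(1)\bigr]\Bigr)$$

bounds $\beta$ when $i=1$ and $\kappa>0$ is fixed. It bounds $\alpha$ when $i=0$ and $\kappa\in(-1/\lambda,-1]$ is fixed. Choose $\kappa=1/\ell_1-1/\lambda$ in the first case. In the second, choose $\kappa=-s$, where $s$ is the maximizer defining $E_0$. This proves the upper bounds.

For the converse, put $\omega=1/(1-s\lambda)>1$. Optimality of $s$ gives $\lambda\omega\ge\ell_0$, with equality if $s>1$. Since $\omega-1=s\lambda\omega$, it follows that

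$$I(\omega)-(\lambda\omega-\ell_0)=E_0>0.$$

Let $D=\lfloor e^{N(\lambda\omega-\ell_0)/2}\rfloor\ge1$ and $S=[-\sqrt{N\lambda},\sqrt{N\lambda}]^D$.

Under $P_0$, the characteristics are independent and centered with variance $1/\omega$. The defect rate is at most $De^{-N\lambda\omega/2}\le q_0$. Under $P_j$, characteristic $j$ instead has variance $1/\omega'$, where $\omega'=b^2/(N\lambda)$ and $\Pr(|g|>b)=q_1$. The defect rate is then at least $q_1$, and $\omega'\to\ell_1/\lambda<1$.

Let $F$ be the event that some characteristic has sum of squares at least $N$. By Cramér's theorem,

$$P_0(F)\ge\tfrac12\min\bigl\{1,\,D\Pr(\chi_N^2\ge N\omega)\bigr\}=e^{-\frac N2(E_0+o(1))}.$$

On $F$, the mixture $\bar P=\frac1D\sum_jP_j$ satisfies

$$\frac{d\bar P}{dP_0}\ge\frac1D\Bigl(\frac{\omega'}\omega\Bigr)^{N/2}e^{N(\omega-\omega')/2}=e^{\frac N2(E_0-E_1+o(1))}.$$

Either $\alpha\ge P_0(F)/2$, or $P_0(F\cap\{\text{accept}\})\ge P_0(F)/2$. In the second case,

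$$\beta\ge\bar P(F\cap\{\text{accept}\})\ge e^{-\frac N2(E_1+o(1))}.\qquad\square$$

**Proof of Theorem 4.** There are at most $k=\lfloor1/\pi_0\rfloor$ components. Put

$$R=\lceil2k/\pi_0\rceil,\qquad a_0=1+\log R,\qquad\kappa=8e^{4(a_0+2)},\qquad N'=\lceil8\kappa L_1\rceil.$$

We use $RN'$ parts. They have at most $e^{a_0N'}$ subsets of size $N'$. Call such a subset *clean* if its estimator satisfies $\hat q\le2^{-N'/4}$. Accept if the parts can be split into at most $k$ groups so that every subset of size $N'$ lying within a group is clean. Conditionally on the component labels, the parts from any one component form a Gaussian sample.

Suppose that $q\le q_0$. Each component then has defect rate at most $q_0/\pi_0$. By Markov's inequality and a union bound, grouping by the true labels fails with probability at most $e^{a_0N'}2^{N'/4}q_0/\pi_0$. Since $L_1\ge\log2$, a sufficiently large $C=C(\pi_0)$ makes this at most $q_1$ and also ensures $RN'\le CL_1$.

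Suppose that $q\ge q_1$. Some component then has defect rate at least $q_1$. By Chernoff's bound, it supplies at least $kN'$ parts, except with probability $e^{-N'/4}$. In that case every grouping puts $N'$ of these parts together, so acceptance requires a clean subset from this component.

Apply (4) to one such subset with $m=N'/2$. Here $\eta\le4/N'$, so $\eta\le1/2$ and $\kappa\eta\le1$. Hence

$$G(2^{-N'/4})\ge(\kappa/8)^{N'/4}=e^{(a_0+2)N'}.$$

The subset is therefore clean with probability at most $e^{\kappa L_1-(a_0+2)N'}\le e^{-(a_0+1)N'}$. A union bound gives $\beta\le e^{-N'/4}+e^{-N'}\le q_1$. □

## Appendix D. Proofs of Theorems 5 and 6

**Proof of Theorem 5.** We use $w$ and $d$ from Appendix B.

*Cost of Algorithm 1.* Round $j$ takes place only if $\gamma^jK>1$, and it then involves at most $2\gamma^jK$ settings. The total number of parts is eventually at most

$$KN_0+\frac{2400\,K\nu}{\varepsilon}\sum_{j\ge1}(8\gamma)^j\le(1+2\varepsilon)K\nu.$$

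*Success of Algorithm 1.* Define levels $b_0=L_0$ and $b_j=L_1+2^{1-j}d$ for $j\ge1$. We claim that there are thresholds $t_j$ and numbers $\delta_j$, with $\sum_j\delta_j\to0$, such that in round $j$

$$q\le e^{-b_j}\ \Rightarrow\ \Pr(\hat q>t_j)\le\delta_j,\qquad q\ge e^{-b_{j+1}}\ \Rightarrow\ \Pr(\hat q\le t_j)\le\delta_j.\tag{A8}$$

Lemma A1 covers $j=0$. For $j\ge1$, put $d_j=2^{-j}d/3$, $t_j=e^{d_j-b_j}$ and $m=N_j/2$. Eventually, for all $j\ge1$,

$$v(2L_1)\le\frac{16L_1^2}{N_j}\le\frac{\varepsilon w}{150\cdot8^j}\le4^{-j}d_j.$$

Also $\psi(e^{-k})=\int_0^k(1-\Lambda)\ge k-v(k)$. Since $b_j-d_j=b_{j+1}+2d_j\le2L_1$, it follows that $\psi(t_j)\ge b_{j+1}+d_j$. Parts (a) and (b) of the Corollary now give (A8) with $\delta_j=\exp(-2^jd/24)$. This proves the claim.

Suppose that a setting with $q\le e^{-b_j}$ enters round $j$. By (A8) and Markov's inequality, both of the following hold except with probability $(1+2/\gamma)\delta_j$:

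- this setting has $\hat q\le t_j$;
- fewer than $\gamma^{j+1}K$ settings with $q>e^{-b_{j+1}}$ have $\hat q\le t_j$.

Then either this setting is kept, or every kept setting has $\hat q\le t_j$. In both cases, some kept setting has $q\le e^{-b_{j+1}}$. Every $b_j$ exceeds $L_1$, so summing over rounds shows that $q(\hat x)<q_1$ with probability $1-o(1)$.

For a general budget with $c>0$, run the algorithm on a uniformly random subset of $\min\{K,\lfloor B/((1+2\varepsilon)\nu)\rfloor\}$ settings. Letting $\varepsilon\to0$ gives $\liminf\Pi\ge\min(c,1)$.

*Converse.* Use the box and the distributions from the proof of Theorem 2(ii), with $N=\lfloor(1-\varepsilon)\nu\rfloor$. In a reference experiment, each setting independently receives one of the $M$ bad distributions, chosen uniformly. Experiment $x$ is the same, except that setting $x$ receives the good distribution. In experiment $x$, the only successful output is $x$.

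Couple the two experiments so that they share the algorithm's randomness and the parts of all other settings. By (A7), the first $N$ parts of setting $x$ can be made to agree with probability $1-o(1)$. If they agree, and the reference run measures at most $N$ parts at $x$, the two runs coincide. Writing $B_x$ for the number of parts measured at $x$, we obtain

$$\Pr\nolimits_x(\hat x=x)\le\Pr\nolimits_{\rm ref}(\hat x=x)+\Pr\nolimits_{\rm ref}(B_x>N)+o(1).$$

Averaging over $x$ gives

$$\Pi\le\frac1K+\frac B{KN}+o(1)\to\frac c{1-\varepsilon}.$$

Letting $\varepsilon\to0$ completes the proof. □

**Proof of Theorem 6.** For the first assertion, Markov's inequality gives $\alpha\le1/n$. Take $m=n-3$, so that $\eta\to h$. Then

$$\tau:=\psi(nq_0)=\frac n2\bigl[(1-h)(1-e^{-\ell_0})+o(1)\bigr],\qquad v(\tau)=O(n).$$

Since $\tau-L_1$ is eventually at least a positive multiple of $n$, part (a) of the Corollary gives $\beta\to0$.

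For the converse, consider $\lambda(\delta)=(\sqrt{\ell_1}+\delta)^2-\delta^2/h$. Its supremum over $\delta\ge0$ is $\ell_1/(1-h)$ if $h<1$, and is infinite otherwise. We can therefore fix $\delta\ge0$ with $\lambda(\delta)>1-e^{-\ell_0}$. With $\omega=e^{\ell_0}$, this inequality reads

$$\omega\bigl(\sqrt{\ell_1}+\delta\bigr)^2-\ell_0>I(\omega)+\omega\delta^2/h.\tag{A9}$$

Define $b$ by $\Pr(g>b)=q_1$, so that $b\sim\sqrt{n\ell_1}$. Let

$$D=\bigl\lfloor q_0\,e^{\omega(b+\delta\sqrt n)^2/2}\bigr\rfloor,\qquad S=(-\infty,b]^D.$$

Then $\frac2n\log D$ tends to the left side of (A9).

For one characteristic, the vector $\vartheta$ of means over the $N$ runs may be any element of $V^\perp$. The mean at the target setting is then $\langle u_0,\vartheta\rangle$.

Under $P_0$, the characteristics are independent. Each has noise variance $1/\omega$ and mean vector

$$\vartheta=-\delta\sqrt n\,\frac{u_0}{|u_0|^2}+\vartheta'.$$

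Here $\vartheta'$ is drawn, independently for each characteristic, as an isotropic centered Gaussian vector in $V^\perp\cap u_0^\perp$ with coordinate variance $1-1/\omega$. For every draw, the defect rate at the target is at most $De^{-\omega(b+\delta\sqrt n)^2/2}\le q_0$.

Under $P_j$, characteristic $j$ instead has $\vartheta=0$ and variance one. The defect rate is then at least $q_1$.

The data coordinates in $V^\perp\cap u_0^\perp$ are standard Gaussian under both laws. Only the coordinate along $u_0$ and the $n$ coordinates in $V$ enter the likelihood ratio $Z_j$. Under $P_j$,

$$\log Z_j\overset{d}{=}\frac\omega2\Bigl(g+\frac{\delta\sqrt n}{|u_0|}\Bigr)^2-\frac{g^2}2+\frac{\omega-1}2\chi_n^2-\frac{n+1}2\log\omega.$$

So $\frac2n\log Z_j$ tends in probability to the right side of (A9). The $Z_j$ are independent under $P_0$. Apply Lemma A2 with $M=D$ and with $\frac2n\log A$ fixed strictly between the two sides of (A9). This gives $\mathrm{TV}(P_0,\bar P)\to0$, and hence $\alpha+\beta\ge1-o(1)$. □
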